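\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tip{\stackrel{P}{\rightarrow}}
\def\sd{\,\Delta\,}
\def\Op{\Omega^{(p)}}

\title{Limits of tree based credible sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

A joint Highest Posterior Density (HPD) set can be estimated by fitting a tree to posterior samples and keeping the densest leaves. The limit theorem of \citet{LN} states that if these estimates converge, and the densities involved are bounded, then the limit is an HPD set. We prove this by integrating one inequality over the pairs of points which the limit set ranks wrongly. The proof uses no lemmas, and it covers arbitrary Borel limits and densities which may vanish. We also give a short proof that their loss estimator is consistent. Like the original, our proof of the limit theorem needs the tree to estimate the mass of each hyper-rectangle consistently. We show that this premise has to be a hypothesis: for a smooth density in four dimensions, both the premise and the conclusion fail. We prove the premise directly in one dimension, and in every dimension for trees which always cut a longest side.

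\section{Introduction}

An HPD set summarises a posterior by a region of least volume with given probability. It is a level set of the density, so a natural estimate is a level set of a density estimate. For kernel estimates the asymptotic behaviour of these plug-in sets is well understood \citep{Cadre,MP}, and \citet{RV} give rates for general plug-in methods. That work relies on the estimated density being close to the true one.

\citet{LN} use the discrepancy based tree of \citet{Li}, and work from the weaker property that the estimated mass of each hyper-rectangle, or box, converges to its true mass. They give two theorems of their own. Their Theorem~2 says that the loss of a set estimate can be estimated consistently, a type of result which they trace to \citet{BT} and \citet{BCJ}. Their Theorem~3, which we take to be the main theorem, says that any limit of the tree based sets is an HPD set.

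The only earlier proof of the limit theorem that we know is the original one. It places boxes of equal volume inside and outside the limit set and intersects them with the estimated set and its complement. It then carries the convergence from posterior mass to volume, and from volume to estimated mass. Two of these steps need more than is assumed. A Borel set of positive mass may contain no box, and small mass need not imply small volume if the density vanishes. Our proof has neither step. We integrate the difference of the estimated densities over all wrongly ranked pairs, with the posterior as integrating measure, and take one limit. The description of HPD sets by pairs is from the opening of Lee and Nicholls' proof. The principle that a monotone relation survives when one side converges weakly and the other strongly is familiar from the theory of monotone operators \citep{Minty}.

Our statement differs from theirs in one respect. Lee and Nicholls obtain convergence on boxes as their Corollary~2, from an error bound adapted from \citet{Li}, and use it as a standing premise in their Section~3. We make it an explicit hypothesis. This cannot be avoided: Theorem~\ref{thm:example} below shows that the corollary is false in general, and that without its conclusion the limit theorem is false too. In our example the tree never cuts one of the coordinates. \citet{BDL} use a similar mechanism to show that greedy classification trees can be inconsistent.

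Section~\ref{sec:density} describes the tree. Section~\ref{sec:sets} proves the two theorems, the main one in Section~\ref{sec:converge}. Section~\ref{sec:check} examines when the hypotheses hold, and is not used in those proofs. Section~\ref{sec:conclusion} concludes.

\section{Density Estimation}\label{sec:density}

Let $F$ be a distribution on $\mathbb{R}^d$ with density $f$, and let $F_n$ be the empirical distribution of samples $X^{(1)},\ldots,X^{(n)}$. We assume $F_n(A)\tip F(A)$ for each Borel set $A$, which allows independent samples and ergodic Markov chains. Boxes are products of half-open intervals, and $|A|$ is the volume of $A$.

\subsection{The tree estimate in a truncation set}

Fix a bounded box $\Op$ with $F(\Op)=p>0$. Let $G=F(\,\cdot\mid\Op)$ be the truncated target and $g$ its density. The root of the tree is a bounded box $\hat\Omega_n$, fixed or estimated, with $F(\hat\Omega_n\sd\Op)\tip0$. Let $N$ be the number of samples in the root.

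The tree has two fixed parameters, a bandwidth $\tau>0$ and a number of bins $m_g\ge2$. For a cell $C$ holding $n_C>0$ samples and a box $B\subset C$, put
\begin{equation}\label{eq:dev}
D(B,C)=\left|\frac{F_n(B)}{F_n(C)}-\frac{|B|}{|C|}\right|.
\end{equation}
The star discrepancy $D^*(C)$ is the supremum of $D(B,C)$ over boxes $B$ sharing the lower corner of $C$. The cell is split if $n_C>2$ and $n_CD^*(C)>\tau\sqrt N$. A candidate cut divides one side at a fraction $l/m_g$ of its length, $1\le l<m_g$. Its \emph{gap} is $D(B,C)$, where $B$ is the lower piece, and a cut with the largest gap is chosen. We assume the recursion terminates, as it does when no two samples share a coordinate.

Let $\Lambda_1,\ldots,\Lambda_K$ be the leaves, holding $n_1,\ldots,n_K$ samples. The estimate $g_n$ equals $n_k/(N|\Lambda_k|)$ on $\Lambda_k$ and is zero outside the root. Write $G_n$ for its distribution. In the notation of \citet{LN}, $g$ is $f^{(p)}$ and $g_n$ is $\hat f^{(p)}_n$.

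\subsection{Conditions on the estimate}

We use the same two properties of $g_n$ as the original proof.

\begin{condition}\label{cond:box}
For every box $H\subset\Op$ we have $G_n(H)\tip G(H)$.
\end{condition}

\begin{condition}\label{cond:bound}
For some $M<\infty$ we have $g\le M$ and $P(\sup_x g_n(x)\le M)\rightarrow1$.
\end{condition}

Condition~\ref{cond:box} is the conclusion of Corollary~2 in \citet{LN}. Condition~\ref{cond:bound} is their Condition~4, read uniformly in $x$ as it is in their proof. For independent samples the reading makes no difference, since Lemma~\ref{lem:bound} below derives Condition~\ref{cond:bound} from a bound on $f$ alone.

\section{Credible sets, loss and convergence}\label{sec:sets}

\subsection{HPD sets and their estimates}

For $0<\alpha<1$ the target set is $Q^\alpha\subset\Op$, a set of the form $\{f>c\}$ with $F(Q^\alpha)=\alpha$. Its estimate $Q_n$ is formed by taking leaves in decreasing order of $g_n$ until their share of the sample is as near as possible to $\alpha/p$. Hence
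\begin{equation}\label{eq:order}
g_n(y)\le g_n(x)\qquad\text{whenever }x\in Q_n\text{ and }y\notin Q_n.
\end{equation}

We call a Borel set $Q\subset\Op$ an HPD set of $G$, with level $G(Q)$, if for some $t\ge0$
\begin{equation}\label{eq:hpd}
\{g>t\}\subset Q\subset\{g\ge t\}\qquad\text{up to $F$-null sets.}
\end{equation}
This allows for ties at the threshold. Up to null sets, such a $Q$ contains or is contained in each set $\{g>c\}$. If one of those sets has mass $G(Q)$, it therefore coincides with $Q$ up to an $F$-null set.

\subsection{Loss estimation}

The loss of a set $Q$ is $\mu(Q\sd Q^\alpha)$, where $\mu$ is a probability distribution with a density. Suppose we can evaluate $q\propto f$, and write $Q^\alpha=\{q>\gamma\}$. Let $\hat\gamma$ be the $\lfloor(1-\alpha)n\rfloor$'th smallest of the values $q(X^{(j)})$, and let $\mu_m$ be the empirical distribution of $m$ test samples. The estimator of \citet{LN}, a sum of false positive and false negative rates, can be written
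\[
\hat L(Q)=\mu_m\big(Q\sd\{q\ge\hat\gamma\}\big).
\]
Let $[\gamma^-,\gamma^+]$ be the set of $(1-\alpha)$-quantiles of $q(X)$ for $X\sim F$. It contains $\gamma$.

\begin{condition}\label{cond:flat}
The set $\{\gamma^-\le q\le\gamma^+\}$ is $\mu$-null.
\end{condition}

This holds unless $q$ equals $\gamma^-$ or $\gamma^+$ on a set of positive volume. It is implicit in the original proof, which takes $\hat\gamma$ to converge to $\gamma$ and the error rates to be continuous in the threshold. Some such condition is needed. For example, let $q=f$ be $3/2$ on $[0,1/2)$ and $1/2$ on $[1/2,1)$, with $\alpha=3/4$, $\mu=F$ and independent samples. Then $P(\hat\gamma=1/2)\rightarrow1/2$, and on that event $\hat L(Q^\alpha)=\mu_m([1/2,1))$, which tends to $1/4$ although the loss is zero.

\begin{theorem}\label{thm:loss}
\citep[Theorem~2]{LN} Suppose Condition~\ref{cond:flat} holds and $\mu_m(A)\tip\mu(A)$ for each Borel set $A$. For every Borel set $Q$, we have $\hat L(Q)\tip\mu(Q\sd Q^\alpha)$ as $\min(m,n)\rightarrow\infty$.
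\end{theorem}
Proof: fix $\epsilon>0$ and let $J=[\gamma^--\epsilon,\gamma^++\epsilon]$. Since $F(q\le\gamma^--\epsilon)<1-\alpha<F(q\le\gamma^++\epsilon)$, convergence of $F_n$ on these two sets gives $P(\hat\gamma\in J)\rightarrow1$. When $\hat\gamma\in J$, the sets $\{q\ge\hat\gamma\}$ and $Q^\alpha$ agree outside $\{q\in J\}$, so
\[
|\hat L(Q)-\mu_m(Q\sd Q^\alpha)|\le\mu_m(q\in J).
\]
Now $\mu_m(Q\sd Q^\alpha)\tip\mu(Q\sd Q^\alpha)$ and $\mu_m(q\in J)\tip\mu(q\in J)$, and the last quantity tends to zero with $\epsilon$. [End of proof]

\subsection{Convergence}\label{sec:converge}

We come to the main theorem. It applies to any random densities $g_n$ and sets $Q_n$ satisfying Eqn.~\ref{eq:order}, whether or not they come from a tree.

\begin{theorem}\label{thm:main}
\citep[Theorem~3]{LN} Assume Conditions~\ref{cond:box} and \ref{cond:bound}. Every Borel set $Q^*\subset\Op$ with $F(Q_n\sd Q^*)\tip0$ is an HPD set of $G$, with level $G(Q^*)$.
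\end{theorem}
Proof: let $E=\{(x,y):x\in Q^*,\ y\notin Q^*,\ g(x)<g(y)\}$ be the set of wrongly ranked pairs. For bounded measurable $h$ put
\[
I(h)=\iint_E\big(h(y)-h(x)\big)\,G(dx)\,G(dy).
\]
Work on the event $\sup g_n\le M$. If $(x,y)\in E$ and neither point is in $Q_n\sd Q^*$, then $g_n(y)-g_n(x)\le0$ by Eqn.~\ref{eq:order}. The other pairs have mass at most $2G(Q_n\sd Q^*)$, so
\[
I(g_n)\le2M\,G(Q_n\sd Q^*).
\]
By Fubini's theorem $I(h)=\int h\phi\,dz$, where
\[
\phi(z)=g(z)\big(G\{x:(x,z)\in E\}-G\{y:(z,y)\in E\}\big)
\]
is integrable and vanishes outside $\Op$. Given $\epsilon>0$, choose a finite linear combination $\psi$ of indicators of boxes in $\Op$ with $\int|\phi-\psi|\,dz\le\epsilon$. Since $|g-g_n|\le M$,
\[
I(g)=I(g_n)+\int(g-g_n)\phi\,dz\le2M\,G(Q_n\sd Q^*)+\int(g-g_n)\psi\,dz+M\epsilon.
\]
This holds with probability tending to one. The first two terms on the right tend to zero in probability, by $G\le F/p$ and by Condition~\ref{cond:box}. Hence $I(g)\le0$. The integrand of $I(g)$ is strictly positive on $E$, so $E$ is $(G\times G)$-null.

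Let $t$ be the $G$-essential infimum of $g$ on $Q^*$, with $t=M$ if $G(Q^*)=0$. Then $g\ge t$ at $G$-almost every point of $Q^*$ and, as $E$ is null, $g\le t$ at $G$-almost every point outside it. This is Eqn.~\ref{eq:hpd}, because $F=pG$ on $\Op$. [End of proof]

\section{Checking the conditions}\label{sec:check}

\subsection{Convergence on boxes}

The stopping rule bounds the error in each leaf separately. \citet{Lei} add these errors over all leaves to get the bound $K\tau/\sqrt N$ for boxes anchored at the lower corner of the root. We add them over the long leaves only, and handle the rest by a shrinking-cell argument of the kind used for data-driven histograms \citep{LuNo}. Let $K_n(\delta)$ count the leaves which meet $\Op$ and have a side longer than $\delta$.

\begin{lemma}\label{lem:box}
Condition~\ref{cond:box} holds if $K_n(\delta)/\sqrt n\tip0$ for each $\delta>0$. This is so when $d=1$, and for every $d$ if the candidate cuts are restricted to longest sides.
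\end{lemma}
Proof: take a finite grid whose slabs each have $F$-mass at most $\epsilon$. Every box lies between two grid boxes, possibly empty or unbounded, whose masses differ by at most $2d\epsilon$. So $F_n\tip F$ uniformly over boxes. Writing $P_n=F_n(\,\cdot\mid\hat\Omega_n)$, it follows that $N/n\tip p$ and $P_n(H)\tip G(H)$ for every box $H$.

Fix a box $H\subset\Op$. The error $|G_n(H\cap\Lambda_k)-P_n(H\cap\Lambda_k)|$ is at most $P_n(\Lambda_k)$, and is zero unless $\Lambda_k$ meets both $H$ and its complement. Once $\tau\sqrt N\ge2$ it is also at most $2^d\tau/\sqrt N$, by the stopping rule and inclusion--exclusion over the corners of $H\cap\Lambda_k$. Let $H^+$ and $H^-$ be $H$ with its faces moved out and in by $\delta$. A leaf with non-zero error is either counted by $K_n(\delta)$ or contained in $H^+\setminus H^-$. Therefore
\[
|G_n(H)-P_n(H)|\le2^d\tau K_n(\delta)/\sqrt N+P_n(H^+\setminus H^-)\tip G(H^+\setminus H^-),
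\]
and the limit tends to zero with $\delta$. This proves the first claim.

Now suppose that only longest sides are cut, as is automatic for $d=1$. The marginal distribution functions of $F$ are uniformly continuous and $F(\hat\Omega_n)\tip p$. So for some $c>0$, with probability tending to one, all sides of the root exceed $c$. In a leaf counted by $K_n(\delta)$, each side either was never cut or was longer than $\delta$ just before its last cut. The leaf thus contains a cube of side $\min(c,\delta/m_g)$ meeting $\Op$. These cubes are disjoint, so their number is bounded independently of $n$. [End of proof]

\subsection{Boundedness}

From here on the samples are independent. Put $\eta_n=n^{-1/4}\sqrt{\log n}$. A standard inequality, stated in the Appendix, gives events $\mathcal E_n$ with $P(\mathcal E_n)\rightarrow1$ on which
\begin{equation}\label{eq:rel}
\frac{F_n(C)}{F(C)}=1+O(\eta_n),\qquad\frac{F_n(B)}{F_n(C)}=\frac{F(B)}{F(C)}+O(\eta_n).
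\end{equation}
For any fixed $c>0$, these bounds are uniform over boxes $B\subset C$ with $\max\{F_n(C),F(C)\}\ge cn^{-1/2}$.

\begin{lemma}\label{lem:bound}
If the samples are independent and $f$ is bounded, then Condition~\ref{cond:bound} holds. This remains true if the candidate cuts are restricted to longest sides.
\end{lemma}
Proof: work on $\mathcal E_n\cap\{N\ge pn/2\}$ with $n$ large. As $D^*\le1$, a cell which is split holds more than $\tau\sqrt N$ samples. So if $C$ is such a cell or the root, Eqn.~\ref{eq:rel} gives $F_n(C)\le2|C|\sup f$. Each leaf lies in one of these cells and has at least $1/m_g$ of its volume. Hence $g_n\le(4m_g/p)\sup f$, and $g$ obeys the same bound. [End of proof]

Together, the two lemmas verify both conditions of Theorem~\ref{thm:main} for independent samples from any bounded density, when $d=1$ or only longest sides are cut.

\subsection{A counterexample}

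For the unrestricted tree, Condition~\ref{cond:box} cannot be dropped. Fix any $m_g\ge2$, $\tau>0$ and $0<\alpha<1$. Take $p=1$ and $\hat\Omega_n=\Op=[0,1)^4$. Write points as $(u,v)$ with $u\in[0,1)^3$, and let
\[
f(u,v)=a(u)b(v),\qquad a(u)=\frac{e^{u_1+u_2+u_3}}{(e-1)^3},\qquad b(v)=1+\tfrac12\sin(2\pi m_gv).
\]
All four numbered conditions of \citet{LN} hold. The first three concern truncation and are trivial here, and the fourth follows from Lemma~\ref{lem:bound}.

\begin{theorem}\label{thm:example}
Let $Q^*=\{(u,v):a(u)>t\}$, with $t$ chosen so that $F(Q^*)=\alpha$. For independent samples from $f$ we have $F(Q_n\sd Q^*)\tip0$, but $Q^*$ is not an HPD set.
\end{theorem}
Proof: work on $\mathcal E_n$ with $n$ large. Constants depend only on $m_g$ and $\tau$. Call a box $C=R\times[0,1)$ a column. Let $w_1,w_2,w_3$ be the side lengths of $R$, and let $w$ be the largest. Note that $F(C)/|C|$ is the average of $a$ over $R$, so it lies between two positive constants.

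We first show that all cells are columns. Define the population gap of a cut by replacing $F_n$ with $F$ in Eqn.~\ref{eq:dev}. In a column, every cut of the $v$ side has population gap zero. The cut of side $i$ at fraction $s=l/m_g$ has population gap
\[
s-\frac{e^{sw_i}-1}{e^{w_i}-1}.
\]
This is positive by convexity, and is asymptotic to $s(1-s)w_i/2$ as $w_i\rightarrow0$. It therefore lies between $c_1w_i$ and $c_2w_i$ for constants $0<c_1\le c_2$.

If a column $C$ is split then $F_n(C)>\tau n^{-1/2}$. By Eqn.~\ref{eq:rel}, $w^3\ge|C|\ge c_3n^{-1/2}$ for a constant $c_3>0$, so $\eta_n/w\rightarrow0$ uniformly over such columns. Every gap is then within $c_1w/4$ of its population value, and the chosen cut has population gap at least $c_1w/2$. It must cut a side of $R$ with $w_i\ge\rho w$, where $\rho=c_1/(2c_2)$. By induction from the root, every cell is a column with
\begin{equation}\label{eq:shape}
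\min_iw_i\ge\rho w/m_g.
\end{equation}

Next we find the limit of $g_n$. A leaf $C$ is the root or a child of a split cell, so $|C|\ge c_3n^{-1/2}/m_g$ and Eqn.~\ref{eq:rel} applies to it. Taking $B=R\times[0,1/(2m_g))$ gives $D^*(C)\ge1/(2\pi m_g)-O(\eta_n)$. As $C$ was not split, $F_n(C)=O(n^{-1/2})$. Hence $|C|=O(n^{-1/2})$, and $w=O(n^{-1/6})$ by Eqn.~\ref{eq:shape}. On $C$ the estimate $g_n$ is $1+O(\eta_n)$ times the average of $a$ over $R$. It follows that $\sup|g_n-a|\tip0$ on $[0,1)^4$. Also $F_n(Q_n)\tip\alpha$, since the leaf masses tend to zero uniformly.

Fix $\epsilon>0$ and suppose $\sup|g_n-a|\le\epsilon/2$. By Eqn.~\ref{eq:order}, if $Q_n$ omits a point with $a>t+2\epsilon$ then $Q_n\subset\{a>t+\epsilon\}$. If it includes a point with $a\le t-2\epsilon$ then $Q_n\supset\{a>t-\epsilon\}$. Both events have probability tending to zero, because $F_n(Q_n)\tip\alpha$ and $F(a>t+\epsilon)<\alpha<F(a>t-\epsilon)$. Thus $Q_n\sd Q^*\subset\{|a-t|\le2\epsilon\}$ with probability tending to one. Since $F(a=t)=0$, we get $F(Q_n\sd Q^*)\tip0$.

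Finally, $f<t$ on the subset $\{t<a<1.1t,\ b<0.9\}$ of $Q^*$, while $f>t$ on the subset $\{0.9t<a<t,\ b>1.2\}$ of its complement. Both subsets have positive mass, so Eqn.~\ref{eq:hpd} fails for every threshold. [End of proof]

On $\mathcal E_n$, for large $n$, this tree gives mass $1/(2m_g)$ to the box $\{v<1/(2m_g)\}$, whose true mass is larger by $1/(2\pi m_g)$. So Theorem~1 and Corollaries~1 and~2 of \citet{LN} also fail in this example. \citet{Li} state their own bound under a different hypothesis on the leaves, which we have not examined.

\section{Conclusion}\label{sec:conclusion}

The limit theorem follows from the ordering of the leaves, a bound on the densities and convergence on boxes. Integrating over wrongly ranked pairs combines these directly, with no need to approximate the limit set from inside or to compare posterior mass with volume.

The splitting rule matters because it decides whether convergence on boxes holds. The maximum gap rule does not guarantee it, while the same rule restricted to longest sides does. We have not characterised the densities for which the unrestricted rule succeeds.

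\section*{Appendix}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL}. Suppose the samples are independent and a class of sets picks out at most $S$ subsets from any $2n$ points. Let $0<\delta<1$ and $r=2\sqrt{\log(4S/\delta)/n}$. Then each of
\[
F(B)-F_n(B)\le r\sqrt{F(B)},\qquad F_n(B)-F(B)\le r\sqrt{F_n(B)}
\]
holds simultaneously for all $B$ in the class with probability at least $1-\delta$.

For boxes take $S=(2n+1)^{2d}$ and $\delta=1/n$, so that $r=O(\sqrt{\log n/n})$. Let $\mathcal E_n$ be the event that both inequalities hold. If $B\subset C$ are boxes and $\lambda=\max\{F_n(C),F(C)\}\ge cn^{-1/2}$, then on $\mathcal E_n$
\[
|F_n(B)-F(B)|\le r\sqrt\lambda=O(\eta_n)\lambda.
\]
The case $B=C$ gives the first part of Eqn.~\ref{eq:rel}. Dividing by $F_n(C)$ then gives the second.

\end{document}
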